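\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,d}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}

\title{Failure of Sliding-Window Excitation in Polynomial Hamiltonian Systems with Higher-Order Interactions}
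\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semenov and Fradkov proved that almost every trajectory of a nondegenerate conservative polynomial ODE on a compact invariant set is exciting on average over $[0,T]$. This paper determines how far the averaging interval can be shortened. For every $\gamma<1$, a family of polynomial Hamiltonians with two degrees of freedom and an invariant plane is constructed, of a degree depending on $\gamma$. For an open set of its parameters, the flow is ergodic on each level of a compact energy band, yet almost every trajectory in the band loses excitation on the windows $[T,T+T^\gamma]$. In particular, classical persistent excitation fails almost surely, which cannot happen with one degree of freedom. A nondecreasing window length $L(T)$ is shown to suffice for all nondegenerate conservative polynomial systems, Hamiltonian or not, if and only if $\liminf L(T)/T>0$.
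\end{abstract}

\section{Introduction}

An algorithm that estimates parameters from one trajectory needs that trajectory to keep supplying information. The classical requirement is persistent excitation (PE): the Gram matrix of the regressor must be uniformly positive definite on all time windows of some fixed length. For the gradient algorithm this is equivalent to uniform asymptotic stability \cite{MN}.

In an autonomous system there is no input with which to create excitation, so one would like to read it off the equations. For almost periodic solutions a rank condition does this \cite{PSA}. Identifiability from a single finite record obeys a zero--one law in the analytic setting \cite{BHOT}. For long records without almost periodicity, Semenov and Fradkov \cite{SF} showed that one nonzero determinant makes almost every trajectory of a conservative polynomial system exciting on average over $[0,T]$. Their leading class of examples is Hamiltonian systems on compact energy bands.

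It is natural to ask whether the long average is only a by-product of the ergodic theorem used in their proof. The usual way to lose PE is to linger near an equilibrium, but almost every energy level of a polynomial Hamiltonian has no equilibria. Motion on Liouville or KAM tori is almost periodic and gives no counterexample either. One needs a set of positive volume whose trajectories come back again and again to a hyperplane and remain near it for longer and longer times.

The present paper constructs such systems. They have two degrees of freedom, they fill an open set in a linearly parametrized family, and the interruptions of excitation at time $T$ last $T^\gamma$, where $\gamma<1$ is prescribed in advance. A second, explicit example in the wider class of divergence-free systems shows that no sublinear window is sufficient in general. Moving averages of suitably chosen measurable functions are known to diverge on short windows \cite{AdJ,BJR}. Here there is no such freedom, since the flow is polynomial and the observable is the square of a coordinate.

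The Hamiltonian construction uses several earlier ideas. Beiner \cite[Proposition 1.10]{Beiner} observed that Givental's nonorientable Lagrangian surfaces \cite{Givental} yield Anosov energy levels in $\R^4$. We build a symmetric version that meets an invariant plane. A trajectory at distance $\eps$ from a hyperbolic orbit stays near it only for a time of order $\log(1/\eps)$, unless it is much closer to the stable manifold. We therefore make the planar orbits neutral, in the spirit of Katok's slow-down \cite{Katok}. The passage to polynomials preserves a finite jet, as in Gerber's analytic examples \cite{Gerber}. Ergodicity is obtained from a monotone quadratic form, following \cite{Lewowicz,BG,KB}.

It then remains to show that almost every trajectory approaches the neutral orbits early enough. Results of this type are usually derived from decay of correlations \cite{HNPV}, which is difficult to establish in the presence of a neutral orbit; see \cite{LMM} for geodesic flows with a rotationally symmetric neck. We use instead the Marcinkiewicz integral along unstable curves, which requires no mixing. This argument is related to the porosity methods of \cite{JM,PR}.

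Section \ref{sec:prelim} defines excitation on windows, and Section \ref{sec:problem} poses the question. The Hamiltonian theorem is stated in Section \ref{sec:main}. Section \ref{sec:example} gives the explicit example and the exact threshold for the window length, and Section \ref{sec:conclusion} lists what remains open. All longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Excitation on Windows}

For a bounded trajectory $z:[0,\infty)\to\R^n$ put
\[
 \phi(t)=\begin{bmatrix}z(t)\\1\end{bmatrix},\qquad
 G(a,b)=\int_a^b\phi(t)\phi(t)^\top\dd t .
\]
As in \cite{SF}, the trajectory is \emph{integrally exciting} if $G(0,T)\ge\alpha T\,\Id$ for some $\alpha>0$ and all large $T$.

\begin{definition}[Excitation on windows]
A \emph{window function} is a nondecreasing function $L:[1,\infty)\to(0,\infty)$. The trajectory is \emph{$L$-exciting} if there are $\alpha>0$ and $T_0\ge1$ such that
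\begin{equation}\label{eq:Lexc}
 G\bigl(T,T+L(T)\bigr)\ge\alpha L(T)\,\Id\qquad\text{for all }T\ge T_0 .
\end{equation}
It is \emph{persistently exciting} if it is $L$-exciting for some constant $L$.
\end{definition}

The constants may depend on the trajectory.

\begin{lemma}[Joining windows]\label{lem:tiling}
Condition \eqref{eq:Lexc} implies $G(a,b)\ge\alpha\bigl(b-a-L(b)\bigr)\Id$ whenever $T_0\le a\le b$.
\end{lemma}

Hence, when $L(T)\to\infty$ and $L(T)=o(T)$, $L$-excitation follows from PE and implies integral excitation.

\section{Problem Statement}\label{sec:problem}

Let $\dot x=f(x)$ be a polynomial system in $\R^n$ with flow $\Phi^t$. Write $\mathcal L_f$ for differentiation along $f$ and set
\[
 Q=\det\bigl[f\mid\mathcal L_ff\mid\dots\mid\mathcal L_f^{n-1}f\bigr].
\]

\begin{assumption}[Conditions of \cite{SF}]\label{ass}
A compact set $K\subset\R^n$ is given, and:
\begin{enumerate}[label=(A\arabic*)]
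\item $K$ is invariant under $\Phi^t$, $t\in\R$;
\item the flow preserves a probability measure $\mu$ on $K$ whose Lebesgue density lies between two positive constants on $K$;
\item $Q$ is nonzero at some point of $K$.
\end{enumerate}
\end{assumption}

The main theorem of \cite{SF} and its corollary state that, under these conditions, $\mu$-almost every trajectory is integrally exciting. We will check (A3) in the following way.

\begin{lemma}[Checking nondegeneracy]\label{lem:A3}
If some trajectory in $K$ is not contained in an affine hyperplane, then (A3) holds.
\end{lemma}

Two improvements of the conclusion of \cite{SF} come at no cost.

\begin{proposition}[Linear windows and planar systems]\label{prop:easy}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item If $\liminf_{T\to\infty}L(T)/T>0$, then almost every trajectory is $L$-exciting.
\item If $n=2$, then almost every trajectory is persistently exciting.
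\end{enumerate}
\end{proposition}

Our question is whether one can go further. Does Assumption \ref{ass} give PE, or at least excitation on windows $T^\gamma$ with a universal $\gamma<1$? Does it help to restrict attention to Hamiltonian systems and to discard a null set of parameters?

\section{Main Result}\label{sec:main}

Both questions have a negative answer.

Write $z=(z_1,z_2)\in\CC^2=\R^4$ and $z_j=x_j+iy_j$. For an even number $k$, let $P_1,P_2,\dots$ be the finite list of all monomials in $x_1,y_1,x_2,y_2$ of total degree at most $d$ whose degree in $(x_2,y_2)$ is even and at least $k$. Consider
\begin{equation}\label{eq:family}
 H_\xi(z)=\tfrac14\bigl(1-|z|^2\bigr)^2+\sum_l\xi_lP_l(z),\qquad
 \dot x_j=\frac{\partial H_\xi}{\partial y_j},\quad
 \dot y_j=-\frac{\partial H_\xi}{\partial x_j}.
\end{equation}
These are two oscillators with higher-order interactions and the symmetry $\sigma(z_1,z_2)=(z_1,-z_2)$. The plane $\Pi=\{z_2=0\}$, on which the second oscillator is at rest, is invariant.

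\begin{theorem}[Long interruptions of excitation in Hamiltonian systems]\label{thm:main}
For every even $k\ge6$ there are a degree $d$, a nonempty open set $\Xi$ in the parameter space of \eqref{eq:family}, and numbers $0<c_1<c_2$ such that the following holds for all $\xi\in\Xi$.
\begin{enumerate}
\item $H_\xi(z)\to+\infty$ as $|z|\to\infty$. The band $K=\{c_1\le H_\xi\le c_2\}$ contains no equilibria and satisfies Assumption \ref{ass} with the normalized Lebesgue measure.
\item On each level $\{H_\xi=c\}$, $c_1\le c\le c_2$, the flow is ergodic for the Liouville measure and has a positive Lyapunov exponent.
\item For almost every initial condition in $K$ and every $0<\gamma<\frac{k-2}{k+1}$, there are times $T_j\to\infty$ such that
\begin{equation}\label{eq:main}
 |z_2(t)|\le T_j^{-\gamma/k}\qquad\text{for all }t\in[T_j,\,T_j+T_j^\gamma].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
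See Appendices \ref{app:construction}--\ref{app:main}.
\end{proof}

\begin{corollary}
Let $0<\gamma<1$ and choose an even $k\ge6$ with $\gamma<\frac{k-2}{k+1}$. For every $\xi\in\Xi$, almost every trajectory in $K$ is integrally exciting, but is neither $T^\gamma$-exciting nor persistently exciting.
\end{corollary}

Indeed, integral excitation follows from \cite{SF}, while \eqref{eq:main} makes the mean of $x_2^2$ tend to zero on the windows in question. By Proposition \ref{prop:easy}, the number of degrees of freedom cannot be reduced.

The effect on estimation can be seen directly. Consider the error equation $\dot e=-\phi\phi^\top e$ of the gradient algorithm, and let $e_0$ be the unit vector with $e_0^\top\phi=x_2$. With $a=\phi^\top(e-e_0)$ we have
\[
 \frac{d}{dt}|e-e_0|^2=-2a(a+x_2)\le\frac{x_2^2}2 .
\]
If $e(T_j)=e_0$, then $|e-e_0|^2\le T_j^{-\gamma/k}$ on $[T_j,T_j+T_j^{\gamma/k}]$. Thus a parameter error that appears at time $T_j$ can remain almost uncorrected for a time that grows as a power of $T_j$.

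\section{Illustrative Example}\label{sec:example}

Without the Hamiltonian requirement, the loss of excitation can be seen in an explicit system of degree five:
\begin{equation}\label{eq:quintic}
 \dot z_1=i\,|z_1|^2y_2^2\,z_1,\qquad
 \dot z_2=i\xi\,|z_2|^2y_1^2\,z_2,\qquad \xi\in(1,2).
\end{equation}
We consider it on $K=\{1\le|z_1|\le2,\ 1\le|z_2|\le2\}$. Each oscillator drives the phase of the other. On the invariant tori this is a flow with stopping points, of the kind studied by Stepanoff, Oxtoby \cite{Oxtoby} and Kochergin \cite{Kochergin}.

\begin{proposition}[Basic properties of the model]\label{prop:quintic}
System \eqref{eq:quintic} preserves $|z_1|$, $|z_2|$ and the Lebesgue measure. For irrational $\xi$ it satisfies Assumption \ref{ass} on $K$.
\end{proposition}

\subsection{Application to Windows of Arbitrary Length}

This one family suffices to show that the first part of Proposition \ref{prop:easy} is sharp.

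\begin{theorem}[Exact threshold for the window length]\label{thm:windows}
Let $L$ be a window function with $\liminf_{T\to\infty}L(T)/T=0$. Then, for a residual set of irrational $\xi\in(1,2)$, no trajectory of \eqref{eq:quintic} in $K$ is $L$-exciting.

Consequently, for a window function $L$, Assumption \ref{ass} guarantees $L$-excitation of almost every trajectory if and only if $\liminf_{T\to\infty}L(T)/T>0$.
\end{theorem}

Both statements of this section are proved in Appendix \ref{app:windows}. For instance, there is a system satisfying Assumption \ref{ass} in which not a single trajectory in $K$ is exciting on windows of length $T/\log\log T$. The parameters used here are extremely well approximated by rationals, whereas those of Theorem \ref{thm:main} form an open set.

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of \cite{SF}, windows proportional to the elapsed time are the shortest on which excitation can be guaranteed. No power $T^\gamma$ with $\gamma<1$ is sufficient even for Hamiltonian systems with two degrees of freedom, ergodic energy levels and no equilibria in the band. Removing a null set of parameters from the model does not change this.

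The degree $d$ in Theorem \ref{thm:main} comes from an approximation argument and is not explicit. The set $\Xi$ is open within the family \eqref{eq:family}; we do not claim stability under terms outside that family. We also leave open whether every sublinear window can fail in a polynomial Hamiltonian system.

\begin{appendices}

\section{Proofs of the Preliminary Statements}

\begin{proof}[Proof of Lemma \ref{lem:tiling}]
Put $t_0=a$ and $t_{j+1}=t_j+L(t_j)$, so that $t_j\to\infty$. The last $t_J\le b$ satisfies $t_J>b-L(b)$. Add the inequalities \eqref{eq:Lexc} for $T=t_0,\dots,t_{J-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:A3}]
Along a trajectory, $Q$ is the Wronskian of the analytic functions $\dot x_1,\dots,\dot x_n$. If it vanishes identically, they are linearly dependent. Then $a\cdot x(t)$ is constant for some $a\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
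(1) By Birkhoff's theorem and \cite{SF}, almost every trajectory satisfies $G(0,T)=TG_\infty+o(T)$ with $G_\infty>0$. Since $T=O(L(T))$, subtraction gives $G(T,T+L(T))=L(T)G_\infty+o(L(T))$.

(2) Almost every point is recurrent and has $Q\ne0$. By Poincar\'e--Bendixson theory, a recurrent point of a planar flow is fixed or periodic. Since $Q\neq0$, the orbit is periodic and lies in no line. Its Gram matrix over one period is therefore positive definite, and it does not depend on the starting time.
\end{proof}

\section{Construction of the Hamiltonians}\label{app:construction}

Fix an even $k\ge6$. In estimates, $c$ and $C$ denote positive constants that may change from line to line. On $\{z_1\ne0\}$ we use the coordinates
\[
 \theta=\arg z_1,\qquad I=\tfrac12(1-|z|^2),\qquad q+ip=e^{-i\theta}z_2 .
\]
Since $\sum(x_j\,dy_j-y_j\,dx_j)=|z|^2d\theta+q\,dp-p\,dq$, the symplectic form is
\[
 \omega=\sum dx_j\wedge dy_j=d\theta\wedge dI+dq\wedge dp.
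\]
The symmetry $\sigma$ changes the signs of $q$ and $p$, and the first term of \eqref{eq:family} is $I^2$. Put $r=\sqrt{q^2+p^2}$.

\subsection*{A symmetric Lagrangian surface}

\begin{lemma}\label{lem:lagr}
There exist a closed connected embedded Lagrangian surface $N\subset\CC^2$ with $\sigma N=N$, a $\sigma$-invariant metric of curvature $-1$ on $N$, and a $\sigma$-equivariant symplectic embedding $\Psi$ of a neighborhood of the zero section of $T^*N$ into $\CC^2$, with the following properties. Near $\Pi$ the surface is $\{I=p=0\}$ and the metric is $dq^2+a^2\cosh^2\!q\,d\theta^2$ for some $a>0$. Over this part of $N$, the map $\Psi$ sends the covector $I\,d\theta+p\,dq$ at $(\theta,q)$ to the point with coordinates $(\theta,q,I,p)$.
\end{lemma}

\begin{proof}
\emph{The surface.} The torus $N_0=\{e^{it}(\cos\varphi,\sin\varphi)\}$ is $\{I=p=0\}$ near $\Pi$. In the unitary coordinates $(z_1\pm iz_2)/\sqrt2$ it is $O\times O$ for a circle $O\subset\CC$. In these coordinates $\sigma$ exchanges the factors and $\Pi$ is the diagonal. Take disjoint circles $O',O''$, each crossing $O$ transversally at two points. The Lagrangian tori $O'\times O''$ and $O''\times O'$ are exchanged by $\sigma$ and are disjoint from each other and from $\Pi$. Each meets $N_0$ transversally at four points.

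At the four points on $O'\times O''$ perform Lagrangian surgery \cite{Polterovich}. That is, in a small Darboux chart where the two sheets are $\R^2$ and $i\R^2$, replace them by $\{\beta(t)e:e\in\R^2,\ |e|=1\}$. Here $\beta$ is the boundary of the first quadrant of $\CC$ with its corner rounded off inside the quadrant. At the other four points use the $\sigma$-images of these surgeries. The result is a connected embedded invariant Lagrangian surface $N$, equal to $N_0$ near $\Pi$. Each surgery replaces two discs by an annulus, so $N$ has Euler characteristic $-16$.

\emph{The metric.} The unique metric of curvature $-1$ in an invariant conformal class is invariant. The fixed circle $N\cap\Pi$ is a two-sided closed geodesic. In Fermi coordinates around it the metric has the stated form, and $\sigma$ is the reflection. By uniqueness of equivariant tubular neighborhoods, we can pull the metric back by an equivariant diffeomorphism of $N$ so that the Fermi coordinates become $(\theta,q)$ for small $|q|$.

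\emph{The embedding.} We follow the proof of Weinstein's neighborhood theorem \cite{Weinstein}. The Lagrangian complements of a Lagrangian plane form an affine space. Hence a partition of unity and averaging give an invariant field of Lagrangian complements of $TN$, spanned by $\partial_I,\partial_p$ near $\Pi$. The form $\omega$ identifies this field with $T^*N$. Adding such a vector to its base point gives an equivariant map $T^*N\to\CC^2$ whose differential is symplectic along the zero section. Near $\Pi$ it agrees with the coordinate chart to first order along the zero section. Interpolate between the two maps with an even cutoff in $q$.

Near the zero section we obtain an equivariant embedding $\Psi_1$ such that $\Psi_1^*\omega-\omega_{\rm can}$ vanishes along the zero section and over a collar $|q|<q_0$. The primitive given by radial contraction of the fibers is invariant and vanishes on the same sets. Moser's isotopy is therefore equivariant and fixes these sets. It turns $\Psi_1$ into the required $\Psi$.
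\end{proof}

\subsection*{A neutral saddle}

On a hypersurface $|I|+h(\theta,q,p)=\mathrm{const}$ with $I\ne0$, the Hamiltonian orbits satisfy
\begin{equation}\label{eq:reduced}
 q'=h_p,\qquad p'=-h_q,
\end{equation}
where the prime is the derivative in $\tau=(\operatorname{sign}I)\,\theta$. The variational equations give
\begin{equation}\label{eq:form}
 (\delta q\,\delta p)'=h_{pp}\,\delta p^2-h_{qq}\,\delta q^2 .
\end{equation}
Put $u=(q+p)/2$ and $s=(q-p)/2$, and let $F$ be the field \eqref{eq:reduced} in the Euclidean plane with coordinates $(u,s)$. Below, $D$ denotes derivatives in the two planar variables.

\begin{definition}[Neutral saddle]
A smooth function $h(\theta,q,p)=O(r^k)$ is a \emph{neutral saddle} on $r\le r_0$ if there are $b,c>0$ and $0<\kappa\le1/8$ such that, for $r\le r_0$ and all $\theta$:
\begin{enumerate}[label=(C\arabic*)]
\item $h_{pp}\ge cr^{k-2}$ and $-h_{qq}\ge cr^{k-2}$;
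\item $s'\le-bs^{k-1}$ in the sector $\Sigma=\{s>0,\ |u|\le\kappa s\}$, and $(|u|/s)'>0$ on its two sides;
\item for each $(u,s)\in\Sigma$, the bound $\|DF\|\le kb\,s^{k-2}$ holds on the disc of radius $\kappa s$ centered at $(u,s)$.
\end{enumerate}
\end{definition}

Up to a change of $r_0$, this notion is preserved by dilating $(q,p)$ and by multiplying $h$ by a positive constant.

\begin{lemma}[Local model]\label{lem:saddle}
There is a smooth even function $w(q,p)=O(r^k)$, equal to $p^2-q^2$ outside a compact set, with $w_{pp}>0>w_{qq}$ for $r\ne0$. Moreover, there are $r_0,\eta_0>0$ such that every smooth $h$ with $|D^j(h-w)|\le\eta_0r^{k-j}$ for $j=0,1,2$ and $r\le2r_0$ is a neutral saddle on $r\le r_0$.
\end{lemma}

\begin{proof}
Choose a smooth even function $A$ with $A(t)=t^k$ near $0$, $A(t)=t^2$ for $|t|\ge1$, and $A''>0$ for $t\ne0$. To obtain $A''$, modify the constant $2$ on a very short interval near $0$, and restore its first two moments on $[0,1]$ by two small bumps. Put $A_0=A-t^2$. Then $|A_0(t)|\le Ct^2$, and $A''\ge ct^{k-2}$ on $[-1,1]$.

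For small $\eta>0$ let $\chi(t)=\chi_0(\eta t)(1-\eta\chi_1(t))$. Here $\chi_0$ is an even compactly supported cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$. The function $\chi_1$ is smooth, even, positive for $t\ne0$, equal to $t^{k-2}$ on $[-1,1]$, and constant for large $|t|$. Thus $0\le\chi<1$ for $t\ne0$, and $\chi''=O(\eta)$. Define
\[
 w=p^2-q^2+A_0(p)\chi(q)-A_0(q)\chi(p).
\]
Then
\[
 w_{pp}=2(1-\chi(q))+\chi(q)A''(p)-A_0(q)\chi''(p).
\]
For $|p|\ge1$ this is $2+O(\eta)$. For $|q|\ge1$ the last term vanishes and the first is positive. For $|p|,|q|\le1$ and small $\eta$, Young's inequality gives
\[
 w_{pp}\ge2\eta q^{k-2}+\tfrac c2p^{k-2}-C\eta\,q^2p^{k-4}
 \ge\eta q^{k-2}+\tfrac c4p^{k-2}.
\]
Since $w$ changes sign when $q$ and $p$ are exchanged, the corresponding bounds hold for $-w_{qq}$. Near the origin,
\begin{equation}\label{eq:wjet}
 w=p^k-q^k+\eta\,(p^2q^{k-2}-q^2p^{k-2})+O(r^{2k-2}).
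\end{equation}

Now consider the function $(p^k-q^k)/k$, for which $q'=p^{k-1}$ and $p'=q^{k-1}$. Here $u'$ has the sign of $u$. On the ray $u=0$, $s>0$, we have $s'=-s^{k-1}$ and $\|DF\|=(k-1)s^{k-2}$. So (C2) and (C3) hold with strict inequalities for $b=1-\frac1{2k}$ and small $\kappa$. By homogeneity, they survive any perturbation whose $j$-th derivatives, $j=1,2$, are bounded by a small multiple of $r^{k-j}$. In view of \eqref{eq:wjet}, it remains to choose $\eta$ small, then $r_0$, and then $\eta_0$, the last so small that (C1) also survives.
\end{proof}

\subsection*{The energy levels}

Let $M$ be a regular energy level with Hamiltonian field $X$, and let $\nu=TM/\R X$. The linearized flow acts on $\nu$. For a quadratic form $B$ on $\nu$, put $\dot B(v)=\frac d{dt}B(D\Phi^tv)|_{t=0}$. A positive change of time multiplies $\dot B$ by a positive function. Where \eqref{eq:reduced} applies, we identify $\nu$ with the tangent planes of the discs $\theta=\mathrm{const}$, with coordinates $(\delta q,\delta p)$.

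\begin{proposition}\label{prop:levels}
There are $d$, a nonempty open set $\Xi$ and $0<c_1<c_2$ such that, for $\xi\in\Xi$, the function $H_\xi$ tends to $+\infty$ at infinity, and each level $M$ with energy in $[c_1,c_2]$ is regular, connected and has the following properties. Here $(q,p)$ are taken after a fixed linear symplectic rescaling, so $r$ is comparable to $|z_2|$.
\begin{enumerate}[label=(\alph*)]
\item $\Gamma=M\cap\Pi$ consists of two periodic orbits $\Gamma_\pm$. In tubes $r\le r_0$ around them the flow is \eqref{eq:reduced}, where $h$ is a neutral saddle and $d\tau/dt$ lies between positive constants.
\item There is a smooth nondegenerate indefinite quadratic form $B$ on $\nu$, equal to $\delta q\,\delta p$ in the tubes, such that $\dot B$ is positive definite on $M\setminus\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: a hyperbolic level.}
For small $\lambda>0$ let $M_*$ be the image under $\Psi$ of the covectors of length $\lambda$. It is a connected closed hypersurface, and its orbits are those of the geodesic flow. As $\Psi$ is injective and equivariant, $\Psi^{-1}(\Pi)$ is the fixed set $\{q=p=0\}$. Hence $M_*$ meets $\Pi$ in the two circles $I=\pm I_0$, where $I_0=a\lambda<1/2$. The compact domain bounded by $M_*$ meets $\Pi$ in the annulus $|I|\le I_0$. Near the two circles, $M_*$ is given by
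\[
 |I|+h_*=I_0,\qquad h_*=a\lambda-a\cosh q\,\sqrt{\lambda^2-p^2}.
\]
From now on we write $(q,p)$ for $(\sqrt\lambda\,q,\,p/\sqrt\lambda)$. Then $h_*=\frac a2(p^2-q^2)+O(r^4)$.

Vectors of $\nu$ correspond to perpendicular Jacobi fields $Y$. The form $B_0=\langle Y,\dot Y\rangle$ has positive definite derivative $|\dot Y|^2+\lambda^2|Y|^2$. On the two circles it equals $B_1=\delta q\,\delta p$, and $\dot B_1$ is positive definite near them by \eqref{eq:form}. Put
\[
 B=B_0+\chi_0(r/\eps)(B_1-B_0).
\]
Since $\dot r=O(r)$ and $B_1-B_0=O(r)$, the derivative $\dot B$ differs from a convex combination of $\dot B_0$ and $\dot B_1$ by $O(\eps)$. For small $\eps$, the form $B$ is therefore nondegenerate and indefinite, $\dot B$ is positive definite, and $B=\delta q\,\delta p$ for $r\le\eps$.

\textbf{Step 2: slowing down.}
We change $h_*$ in a much smaller disc. First cut off its $O(r^4)$ remainder near the origin. This change is small in $C^2$. Then, inside the disc where the function has become $\frac a2(p^2-q^2)$, replace it by $\frac a2\eps_1^2\,w(q/\eps_1,p/\eps_1)$ with $\eps_1$ small. Call the result $h_0$, and let $M_0$ be the corresponding $\sigma$-invariant hypersurface. The circles and the annulus in $\Pi$ have not changed. Keep the formula $B=\delta q\,\delta p$ in the modified region. By \eqref{eq:form} and Lemma \ref{lem:saddle}, $\dot B$ is positive definite on $M_0\setminus\Pi$.

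\textbf{Step 3: a smooth Hamiltonian.}
Put $c_0=I_0^2$. We construct a smooth invariant function $H_0$ on $\R^4$ with two properties. First, $H_0-c_0$ is negative inside $M_0$, positive outside, and has nonzero differential on $M_0$. Second, $H_0-I^2=O(|z_2|^k)$ locally along $\Pi$.

Near the two circles take $H_0=I^2+c_0-(I_0-h_0)^2$. Near any other point of $\Pi$ take $H_0=I^2$. Away from $\Pi$ take any local function with the first property. Both properties are preserved by a partition of unity and by averaging over $\sigma$. Taylor's formula now gives
\[
 H_0=I^2+\sum_{j=0}^kx_2^jy_2^{k-j}g_j(z)
\]
with smooth $g_j$. These are $\sigma$-invariant because $k$ is even.

\textbf{Step 4: persistence.}
Fix $R\ge1$ with $M_0\subset\{|z|<R\}$. Let a smooth $H$ be $C^k$-close to $H_0$ on $|z|\le R$, with $H-I^2=O(|z_2|^k)$, and let the energy $E$ be close to $c_0$. Then $M=\{H=E,\ |z|\le R\}$ is a graph over $M_0$ along a fixed transverse vector field. We take this field to be $\pm\partial_I$ near the circles, and use it to identify $M$ with $M_0$.

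Near the circles, $M$ is given by $|I|+h=\sqrt E$, where $h$ is $C^k$-close to $h_0$ by the implicit function theorem. Also $h=O(r^k)$, since $h(2\sqrt E-h)=H-I^2$ on $M$. Taylor's formula gives
\[
 |D^j(h-h_0)|\le C\|h-h_0\|_{C^k}\,r^{k-j},\qquad j=0,1,2.
\]
By Lemma \ref{lem:saddle}, $h$ is a neutral saddle in tubes of a fixed radius $r_0$. Moreover, $\dot\theta=\partial H/\partial I$ is bounded away from zero there. This proves (a).

To define $B$ on $M$, identify $\nu$ with a fixed plane field on $M_0$ that is transverse to the flow and tangent to the discs $\theta=\mathrm{const}$ in the tubes. Inside the tubes, $\dot B$ is positive definite for $r\neq0$ by \eqref{eq:form} and (C1). Outside them it is positive definite by compactness, because it depends continuously on the $1$-jet of the vector field. This proves (b).

\textbf{Step 5: polynomials.}
Approximate $g_j$ in $C^k$ on $|z|\le3R$ by $\sigma$-invariant polynomials $\tilde g_j$, and put
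\[
 H=I^2+\sum_{j=0}^kx_2^jy_2^{k-j}\tilde g_j(z)+|z_2|^k\Bigl(\frac{|z|}{2R}\Bigr)^{2l}.
\]
For large $l$ this belongs to the family \eqref{eq:family} with $d=k+2l$. The last term is nonnegative and tends to zero in $C^k$ on $|z|\le R$ as $l\to\infty$. On $|z|\ge3R$ and for large $l$, it is at least twice the absolute value of the middle sum.

Every monomial of the family is bounded by $|z_2|^k|z|^{2l}$ for $|z|\ge1$. So, for all $\xi$ near the coefficient vector of $H$, we have $H_\xi\ge I^2\ge16$ on $|z|\ge3R$. On $R\le|z|\le3R$ the function $H_\xi-c_0$ has a positive lower bound, because $H_0-c_0$ does. Hence all levels with energy in a short interval $[c_1,c_2]$ around $c_0$ lie in $|z|<R$, and Step 4 applies to them.
\end{proof}

\section{Technical Lemmas on the Dynamics}\label{app:dynamics}

Fix a level $M$ from Proposition \ref{prop:levels}. Let $m$ be its normalized Liouville measure and let $g=\Phi^1$. In this appendix $x$ and $y$ denote points of $M$. Choose a smooth norm on $\nu$ with $|v|^2=\delta q^2+\delta p^2$ in the tubes. Choose a continuous function $\psi$ equal to $r^{k-2}$ in the tubes and positive elsewhere. By (b), \eqref{eq:form}, (C1) and $D^2h=O(r^{k-2})$,
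\begin{equation}\label{eq:cone}
 \dot B(v)\ge c\,\psi\,|v|^2,\qquad
 \Bigl|\frac d{dt}|v|^2\Bigr|\le C\psi\,|v|^2 .
\end{equation}

If $B(v)>0$, it follows that
\begin{equation}\label{eq:growth}
 B(D\Phi^tv)\ge B(v)\exp\Bigl(c\int_0^t\psi(\Phi^{t'}x)\dd t'\Bigr),\qquad t\ge0.
\end{equation}
Since $\psi>0$ almost everywhere, its forward and backward time averages are positive almost everywhere. So almost every point has a positive Lyapunov exponent. The flow direction has exponent zero and the three exponents sum to zero, so the remaining one is negative.

We use the following facts of Pesin theory for the smooth volume-preserving diffeomorphism $g$ \cite{BP,PS,LY}. They also hold with time reversed.
\begin{enumerate}[label=(P\arabic*)]
\item For almost every $x$, the points whose backward orbits approach that of $x$ exponentially form an injectively immersed $C^2$ curve $W^u(x)$. On each compact arc of it, the numbers $J_n(y)=\|Dg^{-n}|T_yW^u(x)\|$ decay exponentially, and the ratios $J_n(y)/J_n(y')$ are bounded uniformly in $n\ge0$. The local curves and the constants depend measurably on $x$.
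\item A measurable set is null if and only if it meets $W^u(x)$ in a set of zero length for almost every $x$.
\item There is a set of regular points, of full measure, on which stable holonomy is absolutely continuous in the following sense. Let $V_1,V_2$ be immersed $C^1$ surfaces. Suppose that, for a set of regular points $y\in V_1$ of positive area, the stable curve $W^s(y)$ is transverse to $V_1$ at $y$ and meets $V_2$ transversally. Then these intersection points do not lie in a subset of $V_2$ of zero area.
\end{enumerate}
Put $W^{cu}(x)=\bigcup_t\Phi^tW^u(x)$ and $W^{cs}(x)=\bigcup_t\Phi^tW^s(x)$. For almost every $x$ these immersed surfaces avoid $\Gamma$, since otherwise a time average of $\psi$ at $x$ would vanish.

\subsection*{Stable and unstable curves of uniform size}

\begin{lemma}[Uniform cones]\label{lem:cones}
There is $\beta_0>0$ with the following property. If $x\notin\Gamma$, $v\in\nu_x$ and $|D\Phi^tv|\to0$ as $t\to-\infty$, then $B(v)\ge\beta_0|v|^2$. If the limit is zero as $t\to+\infty$, then $B(v)\le-\beta_0|v|^2$.
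\end{lemma}

\begin{proof}
We prove the first claim; the second is symmetric. Let $v\ne0$ and $v_t=D\Phi^tv$. The function $B(v_t)$ increases from the limit $0$, so $\beta(t)=B(v_t)/|v_t|^2\ge0$. By \eqref{eq:cone}, $\dot\beta\ge\psi(c-C\beta)$. Therefore
\[
 c-C\beta(0)\le c\exp\Bigl(-C\int_{-t}^0\psi\Bigr)\qquad(t>0).
\]
It suffices to show that $\int_{-\infty}^0\psi=\infty$, and then we can take $\beta_0=c/C$. This is clear if the orbit is outside the tubes at arbitrarily negative times. Otherwise $|\dot r|\le Cr^{k-1}$ shows that $r^{2-k}$ grows at most linearly in $|t|$. Then $\psi$ is at least a constant times $1/(1+|t|)$, and the integral diverges.
\end{proof}

Choose a smooth family of small discs $D_x\ni x$ transverse to the flow and contained in the slices $\theta=\mathrm{const}$ for $x$ near $\Gamma$. A \emph{$u$-arc at $x$} is an arc through $x$ in $D_x$ obtained by sliding an arc of $W^u(x)$ along the flow. The point $x$ divides it into two halves. We define $s$-arcs in the same way.

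\begin{lemma}[Uniform size]\label{lem:size}
There is $\ell_0>0$ such that almost every point has a $u$-arc and an $s$-arc whose halves have length at least $\ell_0$.
\end{lemma}

\begin{proof}
Measure $u$-arcs by integrating $\sqrt B$ of the tangent vector. By Lemma \ref{lem:cones}, this $B$-length is uniformly comparable to the usual length. Fix $\ell>0$ so small that the map $D_y\to D_{gy}$ along the flow is defined on every $u$-arc at $y$ whose halves have $B$-length at most $\ell$. By \eqref{eq:growth}, this map does not decrease $B$-length.

By (P1), almost all of $M$ is covered by measurable sets $Y_j$, $j>1/\ell$, with the following property: each $y\in Y_j$ has $\dist(y,\Gamma)\ge1/j$ and has a $u$-arc with halves of $B$-length $1/j$. The backward $g$-orbit of almost every $x\in Y_j$ returns to $Y_j$ infinitely often. Start with such an arc at a remote return and push it forward to $x$. After each step, trim any half whose $B$-length exceeds $\ell$ back to $\ell$.

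At a visit to $Y_j$, an initial piece of each half, of a length depending only on $j$, stays a definite distance from $\Gamma$ for a definite time. By \eqref{eq:growth}, the half gains at least some $\eps_j>0$ in $B$-length before trimming. If the starting return is remote enough, both halves reach $B$-length $\ell$ and keep it. For $s$-arcs, reverse time and replace $B$ by $-B$.
\end{proof}

\begin{lemma}[Ergodicity]\label{lem:ergodic}
The flow on $(M,m)$ is ergodic.
\end{lemma}

\begin{proof}
There is $\ell_1>0$ such that $W^{cs}(y)$ meets $W^{cu}(x')$ transversally whenever $y,x'$ are as in Lemma \ref{lem:size} and $\dist(y,x')<\ell_1$. To see this, slide the $s$-arc at $y$ into $D_{x'}$, and use coordinates on that disc in which $B$ at $x'$ is a difference of two squares. By Lemma \ref{lem:cones}, in a neighborhood of fixed size the two arcs are graphs over the two different axes, with Lipschitz constants uniformly less than $1$. They have definite length, so they cross if $\ell_1$ is small.

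We now apply Hopf's argument. Let $\varphi$ be a continuous function with forward and backward time averages $\varphi^\pm$. Let $Z$ be a set of full measure consisting of regular points at which $\varphi^+=\varphi^-$ and Lemma \ref{lem:size} holds. By (P2) and Fubini's theorem, $Z$ has full area in $W^{cu}(x)$ for almost every $x\in Z$. Take two such points $x,x'$ at distance less than $\ell_1/2$.

For almost every $y\in W^{cu}(x)$ near $x$, the surface $W^{cs}(y)$ meets $W^{cu}(x')$ transversally. So does the curve $W^s(y)$, because $W^{cu}(x')$ is invariant. This curve is transverse to $W^{cu}(x)$ by Lemma \ref{lem:cones}. By (P3), for some such $y\in Z$ an intersection point $y'$ lies in $Z$. Then
\[
 \varphi^-(x)=\varphi^-(y)=\varphi^+(y)=\varphi^+(y')=\varphi^-(y')=\varphi^-(x').
\]
Thus $\varphi^-$ is almost everywhere constant on every small ball. Since $M$ is connected, it is almost everywhere constant on $M$.
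\end{proof}

\subsection*{Dynamics near the neutral orbit}

Put $s_*=\min(1,r_0/4)$. Let $S$ be the set of points in the tube around $\Gamma_+$ whose whole forward orbit satisfies $|u|\le\kappa s$ and $0\le s\le s_*$. This set is compact and forward invariant.

\begin{lemma}[Unstable curves meet $S$]\label{lem:meet}
For almost every $x$ there is an integer $j\ge0$ such that $W^u(g^jx)$ meets $S$.
\end{lemma}

\begin{proof}
Let $x$ be as in Lemma \ref{lem:size} and close to $\Gamma_+$, with coordinates $(u_0,s_0)$ satisfying $|u_0|<\kappa s_0$. Such points form a set of positive measure. Along the $u$-arc at $x$ we have $\delta u^2-\delta s^2=B>0$. So, if $s_0$ is small compared with $\ell_0$ and $s_*$, the arc contains a $1$-Lipschitz graph over $|u-u_0|\le s_0/2$.

On this graph $s_0/2\le s\le3s_0/2$. Since $\kappa\le1/8$, its endpoints lie outside $\Sigma$ on opposite sides. Hence a subarc crosses $\Sigma$ from one side to the other. By (C2), an orbit starting on this subarc can leave the sector only through a side, and does so transversally. The points that leave first through each of the two sides form disjoint nonempty relatively open sets. By connectedness, some point never leaves, and it belongs to $S$.

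Thus the invariant set $\{x:W^{cu}(x)\cap S\ne\emptyset\}$ has positive measure, and so has full measure by Lemma \ref{lem:ergodic}. Finally, if $\Phi^tW^u(x)$ meets $S$, then so does $W^u(g^jx)$ for every integer $j\ge t$.
\end{proof}

\begin{lemma}[Time spent near the plane]\label{lem:sojourn}
There is $C>0$ such that, for all small $\rho>0$, the following holds. If $\dist(x,S)\le\rho^{k+1}/C$, then there is $t_0\in[0,C\rho^{2-k}]$ with
\[
 |z_2(\Phi^tx)|\le C\rho\qquad\text{for }t_0\le t\le t_0+\rho^{2-k}/C .
\]
\end{lemma}

\begin{proof}
Let $y\in S$ be nearest to $x$. Move one of the two points slightly forward along the flow, so that they lie in the same slice $\theta=\mathrm{const}$. Let $\Delta(\tau)$ be the distance in the $(u,s)$-plane between the two solutions of \eqref{eq:reduced}, and let $s(\tau)$ refer to the solution in $S$. For large $C$ we have $\Delta(0)<\kappa\rho^{k+1}$.

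If $s(0)\le\rho$, put $\tau_0=0$. Otherwise (C2) shows that $s$ decreases to $\rho$ at a time $\tau_0\le\rho^{2-k}/(b(k-2))$. As long as $\Delta\le\kappa s$, conditions (C3) and (C2) give
\[
 \Delta'\le kb\,s^{k-2}\Delta\le-k\,\frac{s'}s\,\Delta .
\]
So $\Delta s^k$ does not increase. For $\tau\le\tau_0$ this gives $\Delta\le\Delta(0)\rho^{-k}<\kappa\rho\le\kappa s$. Hence the condition $\Delta\le\kappa s$ persists up to $\tau_0$.

In both cases the orbit of $x$ has $r\le2\rho$ at time $\tau_0$. Since $r'=O(r^{k-1})$, it needs a time at least $c\rho^{2-k}$ to reach $r=4\rho$. It remains to recall that $t$ is comparable to $\tau$, and $|z_2|$ to $r$.
\end{proof}

\subsection*{Estimate of the rate of approach}

\begin{lemma}[Shrinking targets]\label{lem:target}
For every $0<\beta<1$ and almost every $x$, the inequality $\dist(g^nx,S)<n^{-\beta}$ holds for infinitely many $n$.
\end{lemma}

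\begin{proof}
We use Marcinkiewicz's theorem \cite[Chapter 6]{WZ}: if $\mathcal F\subset\R$ is closed and $\eta>0$, then
\begin{equation}\label{eq:marc}
 \int_{|t-t_0|\le1}\frac{\dist(t,\mathcal F)^\eta}{|t-t_0|^{1+\eta}}\dd t<\infty
 \qquad\text{for almost every }t_0\in\mathcal F .
\end{equation}
Define $\eta>0$ by $\beta(1+\eta)^2=1$.

For an integer $A\ge1$, let $\Lambda_A$ be the set of $y$ for which $J_n(y)\le Ae^{-n/A}$ for all $n\ge0$, and $W^u(y)$ has an arc with the following properties. The arc contains $y$ and has length at most $A$. The ratios in (P1) are at most $A$ on it. It contains a subarc of length $1/A$ with an endpoint in $S$.

By (P1) and Lemma \ref{lem:meet}, almost every $g$-orbit enters some $\Lambda_A$. By Birkhoff's theorem, almost every point of $\Lambda_A$ returns to it with positive frequency. So the set $Z$ of points that visit some $\Lambda_A$ with positive frequency has full measure.

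Fix $n_0$ and consider the closed set
\[
 \mathcal E=\{x:\dist(g^nx,S)\ge n^{-\beta}\text{ for all }n\ge n_0\}.
\]
We must show that it is null. Parametrize an unstable curve by arc length. Let $\mathcal F$ consist of the parameters of points of $\mathcal E$, together with the complement of the open parameter interval. This set is closed. We claim that the integral \eqref{eq:marc} diverges at each point $x\in\mathcal E\cap Z$ of the curve. Shift the parameter so that $x$ corresponds to $0$.

Suppose that $x$ visits $\Lambda_A$ with positive frequency. For a large visit time $n$, put $a_n=J_n(g^nx)$. The arc at $g^nx$ contains an open subarc of length $n^{-\beta}$ whose points are at distance less than $n^{-\beta}$ from $S$. Its preimage under $g^n$ is an interval disjoint from $\mathcal F$. This interval lies in $[-A^2a_n,A^2a_n]$ and has length at least $n^{-\beta}a_n/A$. Since $0\in\mathcal F$, on its middle third $U_n$ we have
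\begin{equation}\label{eq:hole}
 \frac{n^{-\beta}a_n}{3A}\le\dist(t,\mathcal F)\le|t|\le A^2a_n .
\end{equation}
Therefore $U_n$ contributes at least $c\,n^{-\beta(1+\eta)}$ to the integral, with $c$ depending only on $A$ and $\eta$.

For visit times $n<n'$, the chain rule gives $a_{n'}/a_n=J_{n'-n}(g^{n'}x)\le Ae^{-(n'-n)/A}$. Let $n_j$ be the time of visit number $\lceil j^{1+\eta}\rceil$. Then $n_j=O(j^{1+\eta})$ and $n_{j+1}-n_j\ge j^\eta-1$. So $a_{n_{j+1}}/a_{n_j}$ decays faster than any power of $n_j$. By \eqref{eq:hole}, the intervals $U_{n_j}$ are pairwise disjoint for large $j$. Their total contribution is at least a constant times a tail of
\[
 \sum_jj^{-\beta(1+\eta)^2}=\sum_j\frac1j=\infty .
\]
This proves the claim. By \eqref{eq:marc}, the set $\mathcal E\cap Z$ meets each unstable curve in zero length. By (P2) it is null, and hence so is $\mathcal E$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

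\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Idea of the proof.}
At infinitely many times $n$, a typical trajectory is within roughly $1/n$ of the set $S$. It then follows $S$ to a distance of about $n^{-1/(k+1)}$ from the invariant plane. The transverse motion there is so slow that leaving takes a time of about $n^{(k-2)/(k+1)}$.

\textbf{Step 1: the first two statements.}
Take $d$, $\Xi$, $c_1$, $c_2$ from Proposition \ref{prop:levels}. The band $K$ is compact and invariant, consists of regular levels, and has positive volume. Liouville's theorem gives (A2). The second statement of the theorem follows from \eqref{eq:growth} and Lemma \ref{lem:ergodic}.

By ergodicity, some trajectory is dense in a level $M$. A closed three-dimensional manifold cannot be embedded in $\R^3$, so this trajectory lies in no hyperplane. Lemma \ref{lem:A3} gives (A3).

\textbf{Step 2: windows on one level.}
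Fix a level $M$. Almost every $x\in M$ satisfies Lemma \ref{lem:target} for all rational $\beta\in(0,1)$. Given $0<\gamma<\frac{k-2}{k+1}$, choose such a $\beta$ with
\[
 \gamma<\gamma_1:=\beta\,\frac{k-2}{k+1}<1 .
\]
Let $n$ be large with $\dist(g^nx,S)<n^{-\beta}$. Apply Lemma \ref{lem:sojourn} to $g^nx$ with $\rho=(Cn^{-\beta})^{1/(k+1)}$, so that $\rho^{2-k}$ is a constant times $n^{\gamma_1}$. We obtain a time $T=n+t_0\in[n,2n]$ such that $|z_2|=O(n^{-\beta/(k+1)})$ on $[T,T+cn^{\gamma_1}]$. Since $\gamma<\gamma_1$ and $\gamma/k<\beta/(k+1)$, this gives \eqref{eq:main} for all sufficiently large such $n$.

\textbf{Step 3: passage to the band.}
By the coarea formula, the Lebesgue measure on $K$ is an integral of the Liouville measures of its levels. The set where the third statement fails is measurable, as it suffices to consider rational $\gamma$. It is null on every level, and hence null in $K$.
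\end{proof}

\section{Proofs for the Illustrative Example}\label{app:windows}

The notation here is independent of Appendices \ref{app:construction}--\ref{app:main}. Write $z_j=|z_j|e^{i\theta_j}$ with $\theta_j\in\R$. In \eqref{eq:quintic} the moduli are constant, and
\[
 \dot\theta_1=|z_1|^2y_2^2=R\sin^2\theta_2,\qquad
 \dot\theta_2=\xi R\sin^2\theta_1,\qquad R=|z_1|^2|z_2|^2\in[1,16].
\]
Put $u_j=\theta_j-\sin\theta_j\cos\theta_j$. The map $\theta_j\mapsto u_j$ is an increasing homeomorphism of $\R$ that fixes $\pi\Z$ and commutes with translation by $\pi$. We have
\begin{equation}\label{eq:u}
 |u_j-\theta_j|\le\tfrac12,\qquad
 \dot u_1=2R\sin^2\theta_1\sin^2\theta_2\in[0,32],\qquad
 \dot u_2=\xi\dot u_1 .
\end{equation}
The equilibria are the points $u\in\pi\Z^2$.

\begin{proof}[Proof of Proposition \ref{prop:quintic}]
Since the moduli are constant and $\dot\theta_j$ does not depend on $\theta_j$, the Lebesgue measure is preserved. Let $\xi$ be irrational, and take a trajectory on a line $u_2-\xi u_1=\mathrm{const}$ that misses $\pi\Z^2$. If $u_1$ stayed bounded as $t\to\infty$, the trajectory would converge to an equilibrium on this line. So $u_1\to\infty$, and the trajectory is dense in its torus. The functions $1,x_1,y_1,x_2,y_2$ are linearly independent on that torus, so Lemma \ref{lem:A3} applies.
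\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:windows}]
\textbf{Step 1: choice of parameters.}
For each integer $q\ge1$ there is $\delta_q\in(0,1]$ with the following property: if $\dist(u(t),\pi\Z^2)\le\delta_q$, then $u_1(t+q^2)-u_1(t)\le1$. This follows from continuous dependence near an equilibrium, and is uniform in $R\in[1,16]$ and $\xi\in[1,2]$.

For a reduced fraction $p/q\in(1,2)$ and $\xi\ne p/q$, put
\[
 U=\frac1{|q\xi-p|},\qquad \ell=\frac{\delta_qU}{32}.
\]
Let $V_{p/q}$ be the interior of the set of $\xi\in(1,2)$ for which
\begin{equation}\label{eq:V}
 \ell\ge q^2,\qquad L(qU)\le\ell/2 .
\end{equation}
There are arbitrarily large $T$ with $L(T)\le\delta_qT/(128q)$. For large such $T$, condition \eqref{eq:V} holds whenever $T/2<qU<T$. So $p/q$ lies in the closure of $V_{p/q}$, and $\bigcup_{q\ge q_0}V_{p/q}$ is open and dense for each $q_0$. The irrational $\xi$ that belong to all these unions form a residual set. Fix one of them.

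\textbf{Step 2: excitation forces rotation.}
Suppose that some trajectory in $K$ satisfies \eqref{eq:Lexc}. Since $\dot\theta_1\ge y_2^2$, Lemma \ref{lem:tiling} and \eqref{eq:u} give
\begin{equation}\label{eq:rot}
 u_1(b)-u_1(a)\ge\alpha\bigl(b-a-L(b)\bigr)-1,\qquad T_0\le a\le b .
\end{equation}
Take $p/q$ with $\xi\in V_{p/q}$ and $q$ large. Put $e=qu_2-pu_1$, so that $\dot e=(q\xi-p)\dot u_1$. By \eqref{eq:V} and \eqref{eq:rot}, on $[T_0,qU/2]$ the function $u_1$ increases by at least
\[
 \alpha(qU/2-T_0-U)-1>\pi U .
\]
So $e$ changes by more than $\pi$. Hence $e(T)=\pi l$ for some $T\in[T_0,qU/2]$ and some integer $l$.

\textbf{Step 3: slow rotation after time $T$.}
On $[T,T+\ell]$ we have $|e-\pi l|\le32\ell/U=\delta_q$. Suppose that at some moment of this interval $u_1=\pi j$, where $j$ is an integer with $pj+l\equiv0\pmod q$. Then $u_2=(e+\pi pj)/q$ is within $\delta_q$ of $\pi\Z$, so $u$ is within $\delta_q$ of an equilibrium.

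Since $p$ and $q$ are coprime, these values of $u_1$ form an arithmetic progression with step $\pi q$. By the choice of $\delta_q$, passing from one of them to the next takes more than $q^2$ units of time. Therefore
\[
 u_1(T+\ell)-u_1(T)\le\pi q\Bigl(\frac\ell{q^2}+2\Bigr)\le\frac{3\pi\ell}q .
\]

\textbf{Step 4: contradiction.}
Since $T+\ell\le qU$, inequalities \eqref{eq:V} and \eqref{eq:rot} bound the same increment from below by $\alpha\ell/2-1$. As $\ell\ge q^2$, we get $\alpha/2\le3\pi/q+1/q^2$. This is false for large $q$, which proves the first assertion. The second follows from it together with Propositions \ref{prop:easy} and \ref{prop:quintic}.
\end{proof}

\end{appendices}

\end{document}
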